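# Minimax rates for VC classes under non-identical sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** We study binary classification on a compact metric space when the sampling marginals differ from the test marginal by $\Delta$, on average, in the dual of a Hölder space. Suppose that the regression function is Hölder continuous, that its sign belongs to a class of VC dimension $V$, and that Tsybakov's noise condition holds with exponent $q$. Put $\kappa=(1+q)/(2+q)$. We prove that the minimax excess misclassification error from $m$ examples, in the worst case over spaces and classes, is
$$(V/m)^{\kappa}+(V/m)^{\kappa(1-\kappa)}\Delta^{\kappa^2}+\Delta$$
up to logarithmic factors. Neither the dimension of the space nor any continuity of the classifiers enters. No algorithm attains this rate for all $\Delta$ at once, and we determine the resulting trade-off up to logarithmic factors. Algorithms whose output lies in the class can be polynomially slower.

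**Keywords** Binary classification · Non-identical sampling · VC dimension · Minimax rate · Covariate shift

**Mathematics Subject Classifications** 68T05 · 62H30 · 62C20

## 1 Introduction

Let $(X,d)$ be a compact metric space and $Y=\{1,-1\}$. Every $x\in X$ carries a distribution $\rho_x$ on $Y$, whose mean $f_\rho(x)$ is the *regression function*. Classifiers are tested on inputs drawn from a Borel probability measure $\rho_X$. The misclassification error $\mathcal R$ is smallest for the Bayes rule $f_c=\operatorname{sgn}f_\rho$, where $\operatorname{sgn}0=1$. The *excess error* of $\mathcal C:X\to Y$ is
$$\mathcal E(\mathcal C)=\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_X|f_\rho|\,\mathbf 1\{\mathcal C\ne f_c\}\,d\rho_X .$$

The learner receives independent pairs $z_i=(x_i,y_i)$, $i=1,\dots,m$, with $x_i\sim\rho_X^{(i)}$ and $y_i\sim\rho_{x_i}$. It knows none of the marginals and has no data from $\rho_X$. Fix $0<s\le1$ and give $C^s(X)$ the norm $\|g\|_\infty+\sup_{x\ne x'}|g(x)-g(x')|/d(x,x')^s$. The *drift* is
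$$\Delta_m=\frac1m\sum_{i=1}^m\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}.$$

This sampling model goes back to Smale and Zhou [18]. Hu and Zhou [10] studied online classification in it, and Xiao and Pan [20] studied Tikhonov regularization with convex losses. Both assume polynomial convergence,
$$\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}\le C_b\,i^{-b}.\tag{1.1}$$

The analysis in [20] applies (1.1) to the loss of the learned function. The drift is therefore multiplied by a Hölder norm that grows as the regularization is relaxed. Wasserstein bounds in domain adaptation likewise involve the Lipschitz constant of the hypothesis [7, 17]. Other transfer bounds need a small discrepancy [3], or ratios of masses or densities [4, 11, 12], and (1.1) controls none of these.

For identical sampling, the VC dimension and the noise exponent determine the worst-case rate [13, 19]. We ask what replaces that law when the marginals are only weakly close.

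**Definition 1** Fix $q\ge0$ and $C_q\ge1$. Let $\mathcal H$ be a class of maps $X\to Y$. The model $\mathcal P(\mathcal H,\Delta)$ consists of all $(f_\rho,\rho_X,\rho_X^{(1)},\dots,\rho_X^{(m)})$ with $\Delta_m\le\Delta$ such that
$$|f_\rho(x)-f_\rho(x')|\le d(x,x')^s\qquad\text{for all }x,x'\in X,\tag{1.2}$$
$$\rho_X\{|f_\rho|\le t\}\le C_qt^q\qquad\text{for }0<t\le1,\tag{1.3}$$
and some $h\in\mathcal H$ satisfies $hf_\rho\ge0$ on all of $X$.

Hölder continuity of $f_\rho$ is also assumed in [20, Theorem 3]. A known Hölder constant can be made $1$ by rescaling $d$. Condition (1.3) is void when $q=0$.

Let $\mathcal M(m,V,\Delta)$ be the supremum of
$$\inf_{\text{algorithms}}\ \sup_{\mathcal P(\mathcal H,\Delta)}\mathbb E\,\mathcal E(\mathcal C_{\mathbf z})$$
over all compact metric spaces $X$ and all classes $\mathcal H$ of VC dimension at most $V$. Here $\mathcal C_{\mathbf z}$ is the output of the algorithm. Algorithms may be randomized, and $\mathcal C_{\mathbf z}$ need not lie in $\mathcal H$.

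In this section $m\ge3$, $1\le V\le m$,
$$\varepsilon=\frac Vm,\qquad\kappa=\frac{1+q}{2+q},$$
and $c,C>0$ depend only on $q$ and $C_q$.

**Theorem 1** *Let $0\le\Delta\le1$ and*
$$r=\varepsilon^\kappa+\big(\varepsilon^{1-\kappa}\Delta^\kappa\big)^\kappa+\Delta .$$
*Then $c\,r\le\mathcal M(m,V,\Delta)\le C\,r\log^7m$.*

*Remark 1* In the lower bounds all $m$ sampling marginals are equal, so they satisfy (1.1) when $\Delta\le C_bm^{-b}$. Hence, for fixed $V$, the worst-case rate under (1.1) is $m^{-\vartheta}$ up to logarithms, where
$$\vartheta=\begin{cases}\kappa,& b\ge1,\\[2pt] \kappa(1-\kappa+\kappa b),&\frac{\kappa}{1+\kappa}\le b\le1,\\[2pt] b,&0<b\le\frac{\kappa}{1+\kappa}.\end{cases}$$
Without a noise condition, $\vartheta=\min\{\frac12,\frac{1+b}4,b\}$. In the middle range the error is polynomially larger than the sum of the i.i.d. error and the drift.

The algorithm behind Theorem 1 has a parameter $k$ that is chosen using $\Delta$. The next theorem shows that this cannot be avoided.

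**Theorem 2** *(a) For every $k\ge1$, every $X$ and every $\mathcal H$ of VC dimension at most $V$, there is an algorithm, not using $q$, $C_q$ or $\Delta$, such that for all $\Delta\ge0$,*
$$\sup_{\mathcal P(\mathcal H,\Delta)}\mathbb E\,\mathcal E(\mathcal C_{\mathbf z})\le C\big\{(k\varepsilon\log^7m)^\kappa+k^{\kappa-1}\Delta^\kappa+\Delta\big\}.$$

*(b) Let $k\ge2$ be an integer and $\varepsilon\le\Delta\le1/k$. There are a finite space $X$ and a class $\mathcal H$ of VC dimension at most $V$ for which every algorithm satisfies*
$$\sup_{\mathcal P(\mathcal H,0)}\mathbb E\,\mathcal E(\mathcal C_{\mathbf z})\ge c(k\varepsilon)^\kappa\qquad\text{or}\qquad\sup_{\mathcal P(\mathcal H,\Delta)}\mathbb E\,\mathcal E(\mathcal C_{\mathbf z})\ge c\,k^{\kappa-1}\Delta^\kappa.\tag{1.4}$$

Fix $V$ and $0<b<1$. By (b), a method that always attains the i.i.d. exponent $\kappa$ has worst-case exponent at most $b\kappa$ under (1.1). This is strictly below $\vartheta$. The same barrier holds for methods that return a member of the class, even if they know $\Delta$.

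**Proposition 1** *For every $m$ and $0<\Delta\le1$ there are a finite space $X$ and a Mercer kernel $K$, with a two-dimensional reproducing kernel Hilbert space $\mathcal H_K$, such that the following holds for $\mathcal H=\{\operatorname{sgn}f:f\in\mathcal H_K\}$. Every algorithm with output in $\mathcal H$ satisfies*
$$\sup_{\mathcal P(\mathcal H,\Delta)}\mathbb E\,\mathcal E(\mathcal C_{\mathbf z})\ge c\Delta^\kappa .$$

This covers Tikhonov regularization in that space with any loss and any data-dependent parameter. Under different assumptions, Ben-David and Urner [4] also found that restricting the output makes domain adaptation harder.

*Remark 2* The closest dimension-free results we know concern adversarially robust learning [8, 14]. The agnostic bound of Hanneke and Shaeiri [8] competes with the best robust error, which counts every point near the decision boundary as a mistake. Used directly in our model with an optimized radius, it leads to the order $\varepsilon^{1/2}+\Delta^{q/(1+q)}$. This is void for $q=0$, and it is weaker than Theorem 1 in both exponents for $q>0$.

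*Remark 3* The upper bounds hold on every compact metric space. The spaces in the lower bounds depend on $m$, and a particular space or class may allow faster rates. We make no claim of computational efficiency.

Section 2 states a general bound that allows approximation error and infinite-dimensional classes. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 2 Framework with a general class

To include classes defined by a margin, we use partial classifiers [1].

**Definition 2** A *partial classifier* is a map $h:X\to\{1,-1,*\}$. A class $\mathcal H$ of such maps *shatters* a finite set if every $Y$-valued function on that set is the restriction of a member of $\mathcal H$. The *VC dimension* of $\mathcal H$ is the largest size of a shattered set.

**Definition 3** Let $\Gamma(h)$ be the set of $x$ such that $h(x')=f_c(x)$ whenever $d(x,x')^s<|f_\rho(x)|/2$. The *approximation error* of $h$ is
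$$\mathcal D(h)=\frac1m\sum_{i=1}^m\int_{X\setminus\Gamma(h)}|f_\rho|\,d\rho_X^{(i)}.$$

The set $\Gamma(h)$ is Borel, because the distance to any set is continuous. If (1.2) holds and $h:X\to Y$ satisfies $hf_\rho\ge0$, then $\Gamma(h)=X$ and $\mathcal D(h)=0$. Neighbourhoods whose size follows the Bayes rule also appear in [5].

We measure the noise by the nondecreasing function
$$\Psi(t)=t\,\rho_X\{|f_\rho|\le t\}.$$

**Theorem 3** *Let $\mathcal H$ be a class of partial classifiers of VC dimension at most $V$, where $V\ge1$. Let $m\ge3$, $k\ge1$, $D\ge0$ and $0<\delta<1$, and put*
$$\varepsilon_\delta=\frac{V\log^6m\,\log(2/\delta)}m .$$
*There is a randomized algorithm, depending only on these data and on $(X,d^s)$, with the following property. If (1.2) holds and $\mathcal D(h)\le D$ for some $h\in\mathcal H$, then with confidence $1-\delta$,*
$$\mathcal E(\mathcal C_{\mathbf z})\le C\left\{kD\log^2m+\inf_{0<t\le1}\Big[\Psi(t)+\frac{k\varepsilon_\delta}t\Big]+\inf_{0<u\le1}\Big[\frac{\Psi(u)}k+\frac{\Delta_m}u\Big]\right\},$$
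*where $C$ is an absolute constant.*

One consequence is that every distribution-free i.i.d. guarantee for Hölder regression functions has a counterpart under drift.

**Corollary 1** *Let $\mathcal G$ be any family of regression functions satisfying (1.2). Suppose that some algorithm has expected excess error at most $e_0>0$ from $m_0\ge1$ i.i.d. examples, for every $f_\rho\in\mathcal G$ and every marginal. Then for $m\ge3$ and $0<\delta<1$ there is an algorithm such that, for every $f_\rho\in\mathcal G$ and all marginals, with confidence $1-\delta$,*
$$\mathcal E(\mathcal C_{\mathbf z})\le C\left\{e_0\log^2m+\sqrt{\frac{m_0\log^6m\,\log(2/\delta)}m}+\sqrt{\Delta_m}\right\},$$
*where $C$ is an absolute constant.*

*Remark 4* For any Mercer kernel one may take the classifiers $\operatorname{sgn}f$ with $\|f\|_K\le R$, left undefined where $|f|<1$. By the classical margin bound, their VC dimension is at most $R^2\sup_xK(x,x)$. No Hölder condition on $K$ is needed. However, $\mathcal D$ differs from the regularization error of [20], so Theorem 3 does not contain the results of that paper.

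## 3 Error analysis

From now on we replace $d$ by the metric $d^s$. Then $f_\rho$ is $1$-Lipschitz and $\|g\|_{C^s(X)}=\|g\|_\infty+\operatorname{Lip}(g)$. In this section the assumptions of Theorem 3 hold, $m\ge100$, $\ell=\log m$, and $C$ denotes absolute constants.

A random half of the inputs will be used to build a finite family of Lipschitz functions. The other half will be used to put weights on this family. We predict by comparing two extreme quantiles of the weighted family, so that a small minority with a large margin can overrule a majority with a small margin.

### 3.1 Error decomposition and the drift error

Let $\mathcal F$ be a finite family of $32$-Lipschitz functions $X\to[-1,1]$, let $p$ be a probability on $\mathcal F$, and let $0<\theta\le1/2$. For $\sigma\in Y$ put
$$U^\sigma(x)=\min\big\{a\ge0:\ p\{f:\sigma f(x)>a\}\le\theta\big\}.$$
Each $U^\sigma$ has values in $[0,1]$. It is $32$-Lipschitz, because $\sigma f(x')>U^\sigma(x)+32d(x,x')$ implies $\sigma f(x)>U^\sigma(x)$. Define
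$$F=U^+-U^-,\qquad H=\max\{U^+,U^-\},\qquad w(x)=p\{f:\operatorname{sgn}f(x)\ne f_c(x)\}.$$

**Lemma 1** *Let $0<u\le1$ and $\Omega=\{w>\theta\}\cup\{H<\min(|f_\rho|,u)\}$. For every $i$,*
$$\mathcal E(\operatorname{sgn}F)\le\int_\Omega|f_\rho|\,d\rho_X^{(i)}+\frac{132}u\,\|\rho_X^{(i)}-\rho_X\|_{(C^s(X))^*}.$$

*Proof* Put $g_\sigma=\min\{(\sigma f_\rho)_+,u\}$ and
$$\varphi=\frac{\max\{|f_\rho|,u\}}u\sum_{\sigma\in Y}\min\{g_\sigma,(g_\sigma-\sigma F)_+\}.$$
At a point $x$, only the term $\sigma=f_c(x)$ can be nonzero. Hence $0\le\varphi\le|f_\rho|$, and $\varphi=|f_\rho|$ wherever $f_cF\le0$. It follows that $\mathcal E(\operatorname{sgn}F)\le\int\varphi\,d\rho_X$.

Outside $\Omega$ we have $U^{-f_c}=0$, so $f_cF=H\ge\min(|f_\rho|,u)$ and $\varphi=0$. Thus $\int\varphi\,d\rho_X^{(i)}\le\int_\Omega|f_\rho|\,d\rho_X^{(i)}$.

The first factor of $\varphi$ is bounded by $1/u$ and is $(1/u)$-Lipschitz. The sum is bounded by $u$ and is $130$-Lipschitz. Therefore $\|\varphi\|_{C^s(X)}\le2+130/u\le132/u$. □

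### 3.2 Reducing the class to a finite family

Fix a finite set $X_0\subset X$ and a Borel map $x\mapsto\tilde x\in X_0$ with $d(x,\tilde x)\le1/m$. The size of $X_0$ will play no role. Write $B(a,r)$ for a closed ball.

A *signed ball* is a triple $e=(a,r,\sigma)$ with $a\in X_0$, $r\in\{1/m,2/m,\dots,1\}$ and $\sigma\in Y$. A classifier *respects* $e$ if it equals $\sigma$ on $B(a,r)$. A tuple of signed balls is *realizable* if a single member of $\mathcal H$ equals $\sigma$ on $B(a,2r)$ for each entry $(a,r,\sigma)$.

The next lemma is a form of robust learning with tolerance [2]. For everywhere defined classifiers it follows from the leave-one-out bound in [8]; see also [14]. We include a proof that covers partial classifiers and unequal radii. It uses the global one-inclusion graph of [15] and, like [8], a count of patterns against a random subset.

**Lemma 2** *Let $n=C_0V$, where $C_0$ is a large absolute integer. To each $j\le n$ and each $(n-1)$-tuple $S$ of signed balls one can attach a map $g_{j,S}:X\to Y$ with the following property. If $A=(e_1,\dots,e_n)$ is realizable, and $A^{-j}$ is $A$ without its $j$th entry, then $g_{j,A^{-j}}$ respects $e_j$ for at least $3n/4$ indices $j$.*

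*Proof* Let $\mathcal A$ be the finite set of realizable $n$-tuples, which we may assume nonempty. Write $A\sim_jA'$ if $A,A'\in\mathcal A$ agree outside position $j$, and their $j$th entries have opposite signs and intersecting balls $B(a,r)$, $B(a',r')$.

Call $\xi:\mathcal A\times\{1,\dots,n\}\to[0,1]$ *feasible* if $\xi(A,j)+\xi(A',j)\ge1$ whenever $A\sim_jA'$. It suffices to find a feasible $\xi$ with $\sum_j\xi(A,j)\le n/8$ for all $A$. Indeed, set $g_{j,S}=\sigma$ on $B(a,r)$ whenever inserting $(a,r,\sigma)$ into $S$ at position $j$ gives some $A\in\mathcal A$ with $\xi(A,j)<1/2$. Set $g_{j,S}=1$ elsewhere. Feasibility makes these prescriptions compatible, and each $A$ has at most $n/4$ indices with $\xi(A,j)\ge1/2$.

By the minimax theorem, it is enough to find, for each probability $\mu$ on $\mathcal A$, a feasible $\xi$ with
$$\sum_A\mu(A)\sum_j\xi(A,j)\le n/8.\tag{3.1}$$
For each $j$, choose a symmetric function $\pi_j\ge0$ on the pairs $A\sim_jA'$, of maximal total mass subject to $\sum_{A'}\pi_j(A,A')\le\mu(A)$ for all $A$. Put $\xi(A,j)=1$ if this constraint is tight at $A$, and $\xi(A,j)=0$ otherwise. By maximality, $\xi$ is feasible. Suppose that (3.1) fails.

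Start a Markov chain at $A_0\sim\mu$. At each step, pick an independent uniform index $j$. Move from $A$ to $A'$ with probability $\pi_j(A,A')/\mu(A)$, and otherwise stay. By symmetry $\mu$ is stationary, so each step is a move with probability more than $1/8$. Call a move *upward* if it does not decrease the radius of the changed entry. By symmetry again, each step is an upward move with probability at least $1/16$.

Run $L=128V$ steps. Let $W$ be the set of picked indices. Let $W_1\subset W$ consist of those that were picked exactly once and produced an upward move. The index of a given step is repeated with probability at most $L/n\le1/32$. Hence $\mathbb E|W_1|\ge L/32$. Since $|W_1|\le L$, we get $|W_1|\ge2V$ with probability at least $1/64$. If $R$ is an independent uniform subset of $\{1,\dots,n\}$, the event
$$|W_1|\ge2V,\qquad R\cap W=W_1$$
therefore has probability at least $2^{-L-6}$.

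Let $(a_j,r_j,\sigma_j)$ be the entries of $A_0$, and let $h'\in\mathcal H$ realize $A_L$. On this event, the entries with $j\in R\setminus W_1$ never changed, so $h'(a_j)=\sigma_j$. For $j\in W_1$, the final entry is $(a',r',-\sigma_j)$ with $d(a_j,a')\le r_j+r'\le2r'$, so $h'(a_j)=-\sigma_j$. Thus $W_1$ is determined by a $Y$-valued pattern of $\mathcal H$ on $(a_j)_{j\in R}$.

Given $A_0$ and $R$, Sauer's lemma leaves at most $(en/V)^V$ such patterns. The set $W$ is independent of $(A_0,R)$, and it contains a prescribed set of at least $2V$ indices with probability at most $(L/n)^{2V}$. Consequently
$$2^{-128V-6}\le(en/V)^V(L/n)^{2V}=(2^{14}e/C_0)^V,$$
which is false for large $C_0$. □

Put each index $i\le m$ into a set $I$ independently with probability $1/2$, and let $J$ be the complement. Write $\eta_i=|f_\rho(x_i)|$. Say that $f$ *dominates at $x$* if $f_c(x)f(x)\ge|f_\rho(x)|$.

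The next construction combines compression by majority votes [16] with the idea of enumerating the labelings of an unlabeled sample [9].

**Lemma 3** *From $(x_i)_{i\in I}$ one can construct a family $\mathcal F$ of $32$-Lipschitz functions $X\to[-1,1]$ with $\log|\mathcal F|\le CV\ell^2$. It contains a function $f^*$, whose dependence on the data is only through $I$ and $x_1,\dots,x_m$, such that*
$$\mathbb E\sum_{i\in J}\eta_i\,\mathbf 1\{f^*\text{ does not dominate at }x_i\}\le mD+CV\ell^2.$$

*Proof* A *code* is a list of $M=\lceil8\ell\rceil+1$ pairs $(j,S)$. Let $g$ be the majority vote of the corresponding maps $g_{j,S}$. Associate with the code the $32$-Lipschitz function
$$f_g=\min\{1,16\operatorname{dist}(\cdot,\{g=-1\})\}-\min\{1,16\operatorname{dist}(\cdot,\{g=1\})\},$$
where the distance to the empty set is infinite.

Let $\mathcal F$ consist of $0$ and the functions of all codes whose balls have centres in $\{\tilde x_i:i\in I\}$. Even when all of $\tilde x_1,\dots,\tilde x_m$ are allowed as centres, the number of codes is at most $N_0=(n(2m^2)^{n-1})^M$. We have $\log(N_0+1)\le CV\ell^2$.

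Fix $h\in\mathcal H$ with $\mathcal D(h)\le D$, and let $T=\{i:x_i\in\Gamma(h),\ \eta_i\ge16/m\}$. For $i\in T$ choose a signed ball $e_i=(\tilde x_i,r_i,f_c(x_i))$ with
$$\frac{\eta_i}{16}+\frac1m\le r_i\le\frac{\eta_i}{16}+\frac2m .$$
Since $2r_i+1/m<\eta_i/2$, every tuple of these balls is realized by $h$. Since $B(x_i,\eta_i/16)\subset B(\tilde x_i,r_i)$, the function $f_g$ dominates at $x_i$ whenever $g$ respects $e_i$.

Suppose that $T\cap I\ne\emptyset$, and consider only pairs $(j,S)$ built from the balls $e_i$, $i\in T\cap I$. Let $\nu$ be any probability on these balls. Averaging Lemma 2 over $A\sim\nu^n$ gives a pair whose map respects balls of total $\nu$-mass at least $3/4$. By the minimax theorem, some distribution on pairs respects each of these balls with probability at least $3/4$.

Draw $M$ pairs from this distribution. By Hoeffding's inequality and $me^{-M/8}<1$, with positive probability each of these balls is respected by more than half of the pairs. So some code has a vote $g$ that respects all $e_i$, $i\in T\cap I$. Let $f^*=f_g$ for the first such code. If $T\cap I=\emptyset$, let $f^*=0$, regarded as respecting no ball.

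Let $Z$ be the number of $i\in T$ for which the chosen candidate does not respect $e_i$. Condition on the inputs. A fixed candidate that fails at $a$ or more indices has none of them in $I$ with probability at most $2^{-a}$. Hence $\mathbb P(Z\ge a)\le(N_0+1)2^{-a}$, and $\mathbb EZ\le CV\ell^2$. The indices outside $T$ contribute at most $mD+16$ in expectation. □

### 3.3 Estimating the sample error

Set
$$\theta=\frac1{C_*k\ell^2},\qquad\gamma=\min\Big\{\frac12,\frac{V\ell^2}{mD}\Big\},\qquad\mathcal U=\{2^{-j}:0\le j\le\lceil\log_2m\rceil\},$$
with $\gamma=1/2$ if $D=0$. The absolute constant $C_*\ge2$ is fixed below.

We process the indices of $J$ in increasing order, starting from uniform weights on $\mathcal F$. Let $p_i$ be the weights just before index $i$, and write $\langle\cdot\rangle_i$ for the average under $p_i$. Let $F_i$ and $\Omega_i$ be the objects of Section 3.1 for $p_i$. Let $H_i$ and $w_i$ be the values of the corresponding $H$ and $w$ at $x_i$.

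Let $\mu_i$ be the smaller of the two numbers $p_i\{f:\operatorname{sgn}f(x_i)=\pm1\}$. Put $\chi_i(f)=\operatorname{sgn}f(x_i)$ and $\psi_i(f)=\chi_i(f)\mathbf 1\{|f(x_i)|>H_i\}$. Define two scores,
$$A_i=\frac{\psi_i-\langle\psi_i\rangle_i}2,\qquad B_i=\frac\theta{\max\{\mu_i,\theta\}}\cdot\frac{\chi_i-\langle\chi_i\rangle_i}2 .$$
The first will reward functions that correctly claim a margin above $H_i$. The second will reward correct signs.

Let $u_i$ be the smallest element of $\mathcal U$ that is at least $H_i$, and put
$$N_i=\#\{j\in J:j\le i,\ u_j=u_i\},\qquad v_i=\min\{1,\mu_i/\theta\},\qquad n_i=1+\sum_{j\in J,\,j\le i}v_j .$$
The step sizes are
$$\alpha_i=\min\Big\{\gamma,\sqrt{\frac V{\theta N_i}},\frac V{\theta u_iN_i}\Big\},\qquad\beta_i=\min\Big\{\gamma,\sqrt{\frac V{\theta n_i}}\Big\}.$$
We multiply the weight of each $f$ by $e^{G_i(f)}$, where
$$G_i=y_i(\alpha_iA_i+\beta_iB_i),$$
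and normalize. The update uses only observed quantities. Its analysis starts from the usual second-order bound for exponential weights; see [6].

**Lemma 4** *Let $M(t)=\#\{i\le m:\eta_i\le t\}$. For $0<t\le1$ and $u\in\mathcal U$, with probability at least $0.98$,*
$$\sum_{i\in J}\eta_i\mathbf 1_{\Omega_i}(x_i)\le tM(t)+\frac{uM(u)}k+C\Big(k\ell^2mD+\frac{kV\ell^6}t+\frac{V\ell^2}u\Big).$$

*Proof* All sums run over $J$.

*Step 1: a bound valid for every sample.* Both scores have mean zero under $p_i$ and absolute value at most $1$. Each of the events $\psi_i=\pm1$ has $p_i$-mass at most $\theta$. Therefore
$$|\langle\psi_i\rangle_i|\le\theta,\qquad\langle A_i^2\rangle_i\le\theta,\qquad\langle B_i^2\rangle_i\le\frac{\theta^2\mu_i}{\max\{\mu_i,\theta\}^2}\le\theta v_i .$$
We have $\sum1/N_i\le|\mathcal U|(1+\ell)$ and $\sum v_i/n_i\le\log(m+1)$. By the choice of step sizes,
$$\sum\theta\big(\alpha_i^2+\alpha_iH_i+v_i\beta_i^2\big)\le CV\ell^2.\tag{3.2}$$
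Since $|G_i|\le1$, we have $\log\langle e^{G_i}\rangle_i\le\langle G_i^2\rangle_i$. The final weight of $f^*$ is at most $1$, so
$$\sum G_i(f^*)\le\log|\mathcal F|+\sum\langle G_i^2\rangle_i\le CV\ell^2.\tag{3.3}$$

*Step 2: the expected gain of $f^*$.* Put $\bar w_i=\min\{1,w_i/\theta\}$. Since $\mu_i\le w_i$, we have $v_i\le\bar w_i$. If $f^*$ dominates at $x_i$, then
$$f_\rho(x_i)A_i(f^*)\ge\tfrac12\eta_i\big(\mathbf 1\{\eta_i>H_i\}-\theta\big)\ge\tfrac14\eta_i\mathbf 1\{\eta_i>H_i\}-\tfrac12\theta H_i,$$
$$f_\rho(x_i)B_i(f^*)=\frac{\theta\eta_iw_i}{\max\{\mu_i,\theta\}}\ge\theta\eta_i\bar w_i .$$
Define the nonnegative variable
$$\Sigma=\sum\Big(\tfrac14\alpha_i\eta_i\mathbf 1\{\eta_i>H_i\}+\theta\beta_i\eta_i\bar w_i\Big).$$

Condition on $I$, on all inputs, and on the labels preceding $y_i$. This fixes $f^*$, the scores $A_i,B_i$ and the step sizes $\alpha_i,\beta_i$, while $y_i$ has mean $f_\rho(x_i)$. If $f^*$ dominates at $x_i$, the conditional mean of $G_i(f^*)$ is thus at least the $i$th term of $\Sigma$ minus $\theta\alpha_iH_i/2$. Otherwise, that mean and that term are both at most $2\gamma\eta_i$ in absolute value. By (3.2), (3.3) and Lemma 3,
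$$\mathbb E\,\Sigma\le CV\ell^2+4\gamma(mD+CV\ell^2)\le CV\ell^2.$$
By Markov's inequality, with probability at least $0.98$,
$$\Sigma\le C_1V\ell^2.\tag{3.4}$$
Here $C_1\ge1$ is absolute and does not depend on $C_*$. We fix $C_*=16C_1$ and work on the event (3.4).

*Step 3: the two parts of $\Omega_i$.* The sum in the lemma is at most $S_1+S_2$, where
$$S_1=\sum\eta_i\bar w_i,\qquad S_2=\sum\eta_i\mathbf 1\{H_i<\eta_i,\ H_i\le u\}.$$

Put $\bar n=1+M(t)+S_1/t$. Then $n_i\le1+\sum\bar w_j\le\bar n$, so $1/\beta_i\le1/\gamma+\sqrt{\theta\bar n/V}$. By (3.4),
$$S_1\le\frac{C_1V\ell^2}{\theta\gamma}+C_1\ell^2\sqrt{\frac{V\bar n}\theta}\le\frac{C_1V\ell^2}{\theta\gamma}+\frac{C_1^2V\ell^4}{2\theta t}+\frac{t\bar n}2 .$$
The last term contains $S_1/2$, which we move to the left. Since $V\ell^2/\gamma\le2V\ell^2+mD$, we obtain
$$S_1\le tM(t)+C\big(k\ell^2mD+kV\ell^6/t\big).$$

Next let $N=\#\{i\in J:H_i\le u\}$, so that $N\le M(u)+S_2/u$. If $H_i\le u$, then $u_i\le u$ and $N_i\le N$. For these indices,
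$$\frac1{\alpha_i}\le\frac1\gamma+\sqrt{\frac{\theta N}V}+\frac{\theta uN}V\le\frac1\gamma+\frac1u+\frac{2\theta uN}V .$$
By (3.4) and the choice of $C_*$,
$$S_2\le4C_1V\ell^2\Big(\frac1\gamma+\frac1u\Big)+\frac{uN}{2k}.$$
The last term is at most $uM(u)/(2k)+S_2/2$. Hence $S_2\le uM(u)/k+C(mD+V\ell^2/u)$. □

## 4 Deriving learning rates

*Proof of Theorem 3* We first obtain confidence $0.9$ for $m\ge100$. Let $\mathcal C_0$ be the majority vote of the classifiers $\operatorname{sgn}F_i$, $i\in J$. Wherever $\mathcal C_0$ differs from $f_c$, at least half of them do. So, if $J\neq\emptyset$,
$$\mathcal E(\mathcal C_0)\le\frac2{|J|}\sum_{i\in J}\mathcal E(\operatorname{sgn}F_i).$$

Fix $0<t\le1$ and $u\in\mathcal U$, and put
$$\zeta_i=\eta_i\mathbf 1_{\Omega_i}(x_i),\qquad\bar\zeta_i=\int_{\Omega_i}|f_\rho|\,d\rho_X^{(i)}.$$
Given $I$, the inputs indexed by $I$, and the earlier examples indexed by $J$, the set $\Omega_i$ is fixed and $\zeta_i$ has mean $\bar\zeta_i$. Since $e^{-a}\le1-a/2$ on $[0,1]$, successive conditioning gives $\mathbb E\exp\sum_{i\in J}(\bar\zeta_i/2-\zeta_i)\le1$.

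The function $(2t-|f_\rho|)_+$ has Hölder norm at most $3$ and is at least $t\mathbf 1\{|f_\rho|\le t\}$. Hence $\mathbb E\,tM(t)\le m(\Psi(2t)+3\Delta_m)$, and likewise for $u$.

By the inequalities of Markov and Hoeffding, each of the following four statements holds with probability at least $0.98$:
$$\sum_{i\in J}\bar\zeta_i\le2\sum_{i\in J}\zeta_i+8,\qquad|J|\ge m/4,$$
$$tM(t)\le50m(\Psi(2t)+3\Delta_m),\qquad uM(u)\le50m(\Psi(2u)+3\Delta_m).$$
Together with Lemmas 1 and 4, they show that with probability at least $0.9$,
$$\mathcal E(\mathcal C_0)\le C\Big\{k\ell^2D+\Psi(2t)+\frac{kV\ell^6}{mt}+\frac{V\ell^2}{mu}+\frac{\Psi(2u)}k+\frac{\Delta_m}u\Big\}.$$

Now let $t_0,u_0\in(0,1]$ with $t_0\ge4/m$. Take $t=t_0/4$, and let $u$ be the smallest element of $\mathcal U$ that is at least $\max\{t_0,u_0\}/4$. Then $u\ge t$, $u\ge u_0/4$ and $\Psi(2u)\le\Psi(t_0)+\Psi(u_0)$. So, with probability at least $0.9$,
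$$\mathcal E(\mathcal C_0)\le C\Big\{k\ell^2D+\Psi(t_0)+\frac{kV\ell^6}{mt_0}+\frac{\Psi(u_0)}k+\frac{\Delta_m}{u_0}\Big\}.\tag{4.1}$$
For $t_0<4/m$ this is trivial, because $\mathcal E\le1$.

To raise the confidence, form $b_0=\lceil40\log(2/\delta)\rceil$ disjoint blocks of $\lfloor m/b_0\rfloor$ examples. If the blocks have fewer than $100$ examples, then $\varepsilon_\delta$ is bounded below and the theorem is trivial. Otherwise, run the above algorithm independently on each block, with $32D$ in place of $D$. Let $\mathcal C_{\mathbf z}$ be the majority vote of the results.

The blocks contain at least half of the sample. Hence at least $7b_0/8$ of them have drift at most $32\Delta_m$ and approximation error at most $32D$. Each such block satisfies (4.1), with these values and its own size, with probability at least $0.9$. By Hoeffding's inequality, at least $2b_0/3$ blocks do so with probability at least $1-e^{-b_0/40}\ge1-\delta$.

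In that case, wherever $\mathcal C_{\mathbf z}\ne f_c$, at least $b_0/6$ successful blocks also differ from $f_c$. So $\mathcal E(\mathcal C_{\mathbf z})$ is at most six times their common bound. The algorithm does not use $t_0$ or $u_0$, so we may choose them to minimize that bound within a factor $2$. □

*Proof of Theorem 2(a)* Apply Theorem 3 with $D=0$ and $\delta=1/m$. By (1.3), $\Psi(t)\le C_qt^{1+q}$. We may assume $k\varepsilon_\delta\le1$. Choose
$$t=(k\varepsilon_\delta)^{1/(2+q)},\qquad u=\min\{1,(k\Delta)^{1/(2+q)}\},$$
and let $u\to0$ if $\Delta=0$. The two infima are at most $C(k\varepsilon_\delta)^\kappa$ and $C(k^{\kappa-1}\Delta^\kappa+\Delta)$. The exceptional event adds at most $1/m$ to the expectation. □

*Proof of the upper bound in Theorem 1* Use Theorem 2(a). If $\Delta\le\varepsilon$, take $k=1$. Otherwise take $k=k_0:=(\Delta/\varepsilon)^\kappa$, and note that
$$(k_0\varepsilon)^\kappa=k_0^{\kappa-1}\Delta^\kappa=(\varepsilon^{1-\kappa}\Delta^\kappa)^\kappa.\tag{4.2}$$
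□

*Proof of Corollary 1* Put $a=8e_0$. For $f\in\mathcal G$, let $h_f=\operatorname{sgn}f$ on $\{|f|>a\}$ and $h_f=*$ elsewhere. By (1.2), $\Gamma(h_{f_\rho})$ contains $\{|f_\rho|\ge2a\}$. Hence $\mathcal D(h_{f_\rho})\le2a$.

Suppose that these classifiers shatter $V=12m_0$ points. Take the uniform marginal on them, a uniform random sign pattern, and a member of $\mathcal G$ that produces the pattern. Given the inputs and its internal randomness, the i.i.d. algorithm has at most $2^{m_0}$ possible outputs. The probability that one of them is within Hamming distance $V/4$ of the pattern is at most $2^{m_0}e^{-V/8}<1/2$. The expected excess error then exceeds $a/8=e_0$, a contradiction.

Now apply Theorem 3 with $V=12m_0$, $D=2a$ and $k=1$, and use $\Psi(t)\le t$. □

## 5 Lower bounds

The construction hides a few noiseless inputs among noisy ones, and lets the drift move them a short distance. A classifier that guards against this move must misclassify points that look the same and have a weak negative label.

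**Lemma 5** *Let $k\ge2$ be an integer and $\varepsilon\le\Delta\le2/k$. There are a finite space $X$ and a class $\mathcal H$ of VC dimension at most $V$ for which every algorithm satisfies (1.4). If $k=2$, the first alternative always holds.*

*Proof* Put
$$t=\tfrac14(k\varepsilon)^{1/(2+q)},\qquad u=\tfrac14(k\Delta)^{1/(2+q)},\qquad\omega_L=\tfrac12(u/2)^q,\qquad\omega_R=\tfrac12t^q .$$
Then $t\le u\le1/2$, $\ m\omega_Rt^2\le Vk/24$ and $\omega_Lu^2/k\le\Delta$.

*The space and the class.* There are $Vk$ *groups*, indexed by $(i,j)$ with $i\le V$ and $j\le k$. Each group has $2N$ *sites*, where $N$ will be large. A site consists of a left point and a right point at distance $2u$. There is one further point $o$, and all other distances equal $2$. This is an ultrametric, so it is the $s$th power of a metric.

For $\mathbf j\in\{1,\dots,k\}^V$, call the groups $(i,j_i)$ *active*. Let $h_{\mathbf j}$ equal $-1$ on the right points of inactive groups and $1$ elsewhere. Two right points with the same $i$ cannot be shattered. So the class $\mathcal H=\{h_{\mathbf j}\}$ has VC dimension at most $V$.

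*The distributions.* Mark $N$ sites in each group. Put $f_\rho(o)=1$, and define $f_\rho$ elsewhere as follows.

| site | left point | right point |
|---|---|---|
| in an inactive group | $u$ | $-t$ |
| unmarked, in an active group | $u/(2-u)$ | $t$ |
| marked, in an active group | $1$ | $1$ |

Then (1.2) holds and $h_{\mathbf j}f_\rho\ge0$.

Define a probability $P$ by spreading the following masses uniformly in each group:

- $\frac{\omega_L}{Vk}\cdot\frac u2$ over the marked left points;
- $\frac{\omega_L}{Vk}(1-\frac u2)$ over the unmarked left points;
- $\frac{\omega_R}{Vk}$ over the unmarked right points.

The remaining mass is placed at $o$. Obtain $Q$ from $P$ by moving the mass of each marked site of an active group from its left point to its right point.

The moved mass is $\omega_Lu/(2k)$, so $\|P-Q\|_{(C^s(X))^*}\le\omega_Lu^2/k\le\Delta$. For $a<1$, both measures give $\{|f_\rho|\le a\}$ mass at most
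$$\omega_R\mathbf 1\{a\ge t\}+\omega_L\mathbf 1\{a\ge u/2\}\le a^q .$$
Let all sampling marginals be $P$. Testing on $P$ gives a member of $\mathcal P(\mathcal H,0)$, and testing on $Q$ gives a member of $\mathcal P(\mathcal H,\Delta)$. Choose $\mathbf j$ and the marks uniformly at random. Let $\bar{\mathcal E}_P$ and $\bar{\mathcal E}_Q$ be the resulting average excess errors of a given algorithm.

*The marks are invisible.* The *reduced sample* retains the group, side and label of each example, or the fact that it is $o$, and forgets the site. Fix a group $(i,j)$. As a test point, take the right point of a uniformly chosen marked site of this group, or of a uniformly chosen unmarked site.

Condition on $\mathbf j$, on the reduced sample, and on which examples lie in marked sites. Except with probability at most $(m+1)^2/N$, no two of the examples and the test point share a site. Given that they do not, their sites are uniformly distributed subject to being distinct, because the marks are uniform.

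It follows that, given $\mathbf j$, the algorithm predicts $1$ at the test point with probability $\mathbb E_{\mathbf j}\pi_{ij}+o(1)$. Here $\pi_{ij}$ is a $[0,1]$-valued function of the reduced sample, the same for marked and unmarked test points. The term $o(1)$ tends to $0$ as $N\to\infty$, uniformly over algorithms.

*The active groups are hard to identify.* In the reduced sample, left labels have mean $u$ in every group, since
$$\frac u2+\Big(1-\frac u2\Big)\frac u{2-u}=u .$$
Let $\mathbb E^i_{\mathbf j}$ refer to the reduced sample when the group $(i,j_i)$ is made inactive. This law does not depend on $j_i$. The relative entropy of the law under $\mathbb E_{\mathbf j}$ with respect to it is
$$m\,\frac{\omega_R}{Vk}\;t\log\frac{1+t}{1-t}\le\frac{3m\omega_Rt^2}{Vk}\le\frac18 .$$
By Pinsker's inequality, $|\mathbb E_{\mathbf j}\pi_{ij}-\mathbb E^i_{\mathbf j}\pi_{ij}|\le1/4$.

Let $\pi$ be the average of $\mathbb E^i_{\mathbf j}\pi_{ij}$ over $i$, $j$ and $\mathbf j$. Restricting this average to $j=j_i$, or to $j\ne j_i$, does not change it. So the average of $\mathbb E_{\mathbf j}\pi_{ij}$ is at most $\pi+1/4$ over active groups, and at least $\pi-1/4$ over inactive groups. Counting unmarked right points under $P$ and marked right points under $Q$, we find
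$$\bar{\mathcal E}_P\ge\omega_Rt\Big[\frac{k-1}k\Big(\pi-\frac14\Big)_++\frac1k\Big(\frac34-\pi\Big)_+\Big]-o(1),$$
$$\bar{\mathcal E}_Q\ge\frac{\omega_Lu}{2k}\Big(\frac34-\pi\Big)-o(1).$$

Fix $N$ large. If $\pi\ge1/2$, or if $k=2$, then $\bar{\mathcal E}_P\ge\omega_Rt/9\ge c(k\varepsilon)^\kappa$. If $\pi<1/2$, then $\bar{\mathcal E}_Q\ge\omega_Lu/(9k)\ge ck^{\kappa-1}\Delta^\kappa$. □

Lemma 5 contains Theorem 2(b).

*Proof of the lower bound in Theorem 1* It suffices to treat the three terms of $r$ separately.

Lemma 5 with $k=2$, and with $\varepsilon$ in place of $\Delta$, gives $\mathcal M\ge c\varepsilon^\kappa$, because $\mathcal P(\mathcal H,0)\subset\mathcal P(\mathcal H,\Delta)$.

For the last term, take two points $o,o'$ at distance $2$, with $f_\rho(o)=1$ and $f_\rho(o')=\pm1$. Let $\mathcal H$ consist of these two functions. Sample only $o$, and let $\rho_X$ give mass $\Delta/2$ to $o'$. The drift is at most $\Delta$, and the sample says nothing about $f_\rho(o')$. Hence $\mathcal M\ge\Delta/4$.

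Let $k_0=(\Delta/\varepsilon)^\kappa$. The middle term is at most $\varepsilon^\kappa$ if $\Delta\le\varepsilon$. By (4.2), it is at most $\Delta$ if $k_0\Delta\ge1$. In the remaining case, $k=\lceil k_0\rceil$ satisfies $2\le k\le2k_0$ and $k\Delta\le2$. By (4.2), either alternative in Lemma 5 gives $\mathcal M\ge c(\varepsilon^{1-\kappa}\Delta^\kappa)^\kappa$. □

*Proof of Proposition 1* Use the construction of Lemma 5 with only two groups, indexed by $\sigma\in Y$, one of which is active. Take
$$u=\tfrac14\Delta^{1/(2+q)},\qquad\omega_L=\tfrac12(u/2)^q,\qquad t=\omega_R=0,$$
and multiply the values of $f_\rho$ in group $\sigma$ by $\sigma$. Sample from $P$ and test on $Q$. As before, (1.2) and (1.3) hold and the drift is at most $\Delta$.

Let $g_1$ equal $\sigma$ on the left points of group $\sigma$, $1$ at $o$, and $0$ on right points. Let $g_2$ be the indicator of the right points. Put
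$$K(x,x')=g_1(x)g_1(x')+g_2(x)g_2(x').$$
When group $\sigma$ is active, $h=\operatorname{sgn}(g_1+\sigma g_2)$ satisfies $hf_\rho\ge0$. So all these distributions lie in $\mathcal P(\mathcal H,\Delta)$.

The reduced sample has the same law whichever group is active. With random marks, the two laws of the full sample are therefore within $o(1)$ in total variation as $N\to\infty$. Every member of $\mathcal H$ is constant on the right points. If the active group is chosen uniformly, this constant has the wrong sign with probability $1/2-o(1)$. The output then misclassifies all of the moved mass $\omega_Lu/4$, on which $|f_\rho|=1$. For large $N$ the average excess error is at least $\omega_Lu/9\ge c\Delta^\kappa$. □

## References

1. Alon, N., Hanneke, S., Holzman, R., Moran, S.: A theory of PAC learnability of partial concept classes. In: Proc. FOCS (2021)
2. Ashtiani, H., Pathak, V., Urner, R.: Adversarially robust learning with tolerance. In: Proc. ALT (2023). arXiv:2203.00849
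3. Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., Vaughan, J.W.: A theory of learning from different domains. Mach. Learn. **79**, 151–175 (2010)
4. Ben-David, S., Urner, R.: Domain adaptation – can quantity compensate for quality? Ann. Math. Artif. Intell. **70**, 185–202 (2014)
5. Bhattacharjee, R., Chaudhuri, K.: Consistent non-parametric methods for maximizing robustness. In: Proc. NeurIPS (2021)
6. Cesa-Bianchi, N., Mansour, Y., Stoltz, G.: Improved second-order bounds for prediction with expert advice. Mach. Learn. **66**, 321–352 (2007)
7. Chen, H., Xia, L.C.: General quantification of covariate and concept shifts. arXiv:2609.11918 (2026)
8. Hanneke, S., Shaeiri, A.: Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260 (2026)
9. Hopkins, M., Kane, D.M., Lovett, S., Mahajan, G.: Realizable learning is all you need. In: Proc. COLT (2022)
10. Hu, T., Zhou, D.X.: Online learning with samples drawn from non-identical distributions. J. Mach. Learn. Res. **10**, 2873–2898 (2009)
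11. Kpotufe, S., Martinet, G.: Marginal singularity and the benefits of labels in covariate-shift. Ann. Stat. **49**, 3299–3323 (2021)
12. Ma, C., Pathak, R., Wainwright, M.J.: Optimally tackling covariate shift in RKHS-based nonparametric regression. Ann. Stat. **51**, 738–761 (2023)
13. Massart, P., Nédélec, É.: Risk bounds for statistical learning. Ann. Stat. **34**, 2326–2366 (2006)
14. Montasser, O.: Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514 (2026)
15. Montasser, O., Hanneke, S., Srebro, N.: Adversarially robust learning: a generic minimax optimal learner and characterization. In: Proc. NeurIPS (2022)
16. Moran, S., Yehudayoff, A.: Sample compression schemes for VC classes. J. ACM **63**(3), Article 21 (2016)
17. Shen, J., Qu, Y., Zhang, W., Yu, Y.: Wasserstein distance guided representation learning for domain adaptation. In: Proc. AAAI (2018)
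18. Smale, S., Zhou, D.X.: Online learning with Markov sampling. Anal. Appl. **7**, 87–113 (2009)
19. Tsybakov, A.B.: Optimal aggregation of classifiers in statistical learning. Ann. Stat. **32**, 135–166 (2004)
20. Xiao, Q.W., Pan, Z.W.: Learning from non-identical sampling for classification. Adv. Comput. Math. **33**, 97–112 (2010)
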